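\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\title{Quasi-Polynomial Time Algorithms for Learning Smoothed Depth-3 Neural Networks with General ReLU Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm that learns ReLU networks with two hidden layers, $f(x)=a^\top\sigma(V^\top\sigma(W^\top x+b)+c)$, from Gaussian inputs and noisy labels. Its running time is quasi-polynomial in the dimension, the widths and the inverse error. The first layer may be any full-rank layer with polynomial condition number and arbitrary biases. The second layer may have any width, and the parameters above the first layer are arbitrary up to an inverse polynomial random perturbation. We also assume that the second layer is occasionally active where first-layer units change state. This assumption is not needed if the output is connected to both hidden layers. The main idea is that, on suitable regions, a depth-3 network is a depth-2 network with fixed weights and input-dependent biases.
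\end{abstract}

\section{Introduction}

Most provable algorithms for learning wide ReLU networks from random examples stop at one hidden layer. For that case, Awasthi, Tang and Vijayaraghavan \cite{ATV21} gave a polynomial time algorithm under Gaussian inputs. It allows arbitrary biases, and it applies when the weight matrix has full rank or has been slightly perturbed. They singled out higher depth as the main problem left open. This paper studies the next depth, namely networks
\begin{equation}\label{eq:model}
f(x)=a^\top\sigma\big(V^\top\sigma(W^\top x+b)+c\big),\qquad W\in\R^{d\times m},\quad V\in\R^{m\times n},
\end{equation}
where $\sigma(t)=\max(t,0)$. The learner sees independent samples $(x,y)$ with $x\sim\calN(0,I)$ and $\E[y\mid x]=f(x)$, and must approximate $f$ to mean squared error $\eps^2$. Polynomially many samples carry enough information for this. The difficulty is computational.

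Some assumption is necessary, since worst-case networks of this form are cryptographically hard to learn \cite{CGKM22}. Daniely, Srebro and Vardi \cite{DSV23} showed that if one more ReLU is applied at the output, then even a random perturbation of all parameters is unlikely to permit a polynomial time algorithm. So perturbed networks are easy with one nonlinear layer and hard with three. For two nonlinear layers, the general-purpose method is polynomial regression, whose running time is exponential in a power of $1/\eps$. This leaves the following question.

\medskip
\emph{Can a slightly perturbed network with two wide hidden layers be learned to inverse polynomial error in much less than exponential time?}
\medskip

We show that quasi-polynomial time suffices when $m\le d$, under a weak condition that we call liveness. The second layer may have any width, the layers may be polynomially ill-conditioned, the biases may be large, and the labels may be noisy. If the output unit also has perturbed connections to the first layer, liveness is not needed.

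\medskip
\noindent\textbf{Conceptual and technical challenges with a second hidden layer.}
The Hermite coefficients of a depth-2 network are low-rank tensors. At depth 3 this structure is lost, and we find the first layer by other means. The derivative of $f$ with respect to the input of a first-layer unit vanishes on the halfspace where that unit is off. A nonnegative function supported on a half-line cannot have a gap in its spectrum. As a result, each $w_i$ leaves a Fourier signal at every scale, and we follow this signal from low to high frequencies.

This produces a long list of hyperplanes, most of them spurious. Some spurious ones carry a real kink of $f$, because they contain a flat piece of the boundary of a second-layer unit. Such a boundary bends when it meets a first-layer hyperplane, which gives a test that removes them.

Even with the first layer known, the input to the second layer is far from Gaussian. We therefore restrict attention to a region where $O(\log n)$ chosen first-layer units are on, and move $x$ only in directions that do not affect the units that can still change state. Along these directions $f$ is a depth-2 network. Its weights are the same throughout the region, and the rest of the first layer enters only through its \emph{biases}. In the Hermite formula of \cite{ATV21}, biases affect only the scalar coefficients of the rank-one terms. Averaging over the region therefore preserves the low-rank structure, and tensor decomposition separates the second-layer units. Quasi-polynomially many regions cover almost all inputs.

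Section~\ref{sec:prelim} sets up the model, Section~\ref{sec:related} discusses related work and Section~\ref{sec:main} states the results. Section~\ref{sec:exact} gives the algorithm and the exact statements behind it. Section~\ref{sec:robust} handles errors under explicit non-degeneracy conditions, and Section~\ref{sec:smoothed} verifies these conditions for perturbed networks.

\subsection{Model Setup and Preliminaries}\label{sec:prelim}

Write $z_i(x)=w_i^\top x+b_i$ and $p_j(x)=\sum_i v_{ij}\sigma(z_i(x))+c_j$, so that $f=\sum_j a_j\sigma(p_j)$. Fix $B\ge1$. Unless stated otherwise, the first layer is deterministic, with $\|w_i\|=1$, $|b_i|\le B$ and least singular value $s_m(W)\ge1/B$. Hence $m\le d$, and there are dual vectors $u_i$ with $u_i^\top w_k=\one[i=k]$ and $\|u_i\|\le B$. The labels satisfy $\mathrm{Var}(y\mid x)\le B^2$.

A collection of parameters is \emph{smoothed} if its entries are independent Gaussians with means in $[-B,B]$ and standard deviations in $[1/B,B]$. The means are chosen by an adversary. The learner knows $d,n,B$ and $\eps\in(0,1)$. Running time counts operations on real numbers.

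A unit is \emph{on} when its input is positive. The \emph{pattern} of $x$ is $A(x)=\{i:z_i(x)>0\}$, and the \emph{cell} $C_A$ is the convex set of points with pattern $A$. On $C_A$, the function $p_j$ equals the affine function $p_j^A=\sum_{i\in A}v_{ij}z_i+c_j$.

We write $\gamma$ for the standard Gaussian measure, $\varphi$ for its density on $\R$, and $\|\cdot\|_2$ for the norm of $L^2(\gamma)$. Tensors carry the Frobenius norm. For $\psi(x)=w^\top x+t$ with $\|w\|=1$, the projection $\pi_\psi(x)=x-\psi(x)w$ is independent of $\psi(x)$. Its law $\gamma_\psi$ is the Gaussian conditioned on $\psi=0$. The distance between two such affine functions is $\|w-w'\|+|t-t'|$.

Let $N$ be the larger of $dnB/\eps$ and a large absolute constant, and put
\[
L=\log N,\quad R=L^3,\quad \delta_1=e^{-L^3},\quad \delta_2=e^{-L^5},\quad \delta_3=e^{-L^7},\quad \ell=\lceil\log_2n\rceil+1,\quad r=2\ell .
\]
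The symbol $\poly$ stands for $N^{O(1)}$ with an absolute exponent. We have not optimized any exponent.

\begin{definition}\label{def:live}
A first-layer unit $i$ is \emph{moderate} if $|b_i|\le R$. Two distinct moderate units \emph{cross} if their hyperplanes share a point of norm at most $10R$. The network is \emph{live} if, for every moderate $i$,
\[
\Pr[\text{some second-layer unit is on}\mid z_i=0]\ge e^{-R^2},
\]
and, for every $k$ that crosses $i$, the same bound holds after conditioning further on either sign of $z_k$.
\end{definition}

\paragraph{Hermite coefficients.}
Let $He_k$ denote the probabilists' Hermite polynomial, or the Hermite tensor when the argument is a vector.

\begin{lemma}[{\cite[Lemma 3.5]{ATV21}}]\label{lem:atv}
For a standard Gaussian vector $\xi$, a unit vector $\theta$, $\beta\in\R$ and $k\ge2$,
\[
\E[\sigma(\theta^\top\xi+\beta)He_k(\xi)]=(-1)^kHe_{k-2}(\beta)\varphi(\beta)\,\theta^{\otimes k}.
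\]
\end{lemma}

\paragraph{Three elementary facts.}

\begin{fact}\label{fact:band}
Let $X$ be Gaussian with covariance at most $I$, let $C$ be convex, let $p$ be $M$-Lipschitz, and let $t<t'$. Then
\[
\Pr[X\in C,\ t<p(X)<t']\ge\frac{(t'-t)^2}{M^2}\,\Pr[X\in C,\ p(X)\le t]\,\Pr[X\in C,\ p(X)\ge t'].
\]
\end{fact}
\begin{proof}
The law of $X$ given $X\in C$ satisfies $\mathrm{Var}(F)\le\E\|\nabla F\|^2$ \cite{BL76}. Apply this to $(p-t)/(t'-t)$ clipped to $[0,1]$, and use $\mathrm{Var}(F)\ge\Pr[F=0]\Pr[F=1]$.
\end{proof}

\begin{fact}\label{fact:sign}
If $X$ is Gaussian with variance at least $1/\poly$ and $\E(X-X')^2\le\poly\cdot t^4$ with $t\le1$, then $X$ and $X'$ have different signs with probability at most $\poly\cdot t$.
\end{fact}
\begin{proof}
Different signs force $|X|\le t$ or $|X-X'|\ge t$.
\end{proof}

\begin{fact}\label{fact:rankone}
If $X=uv^\top+E$ with $\|u\|=1$ and $\|E\|\le\|v\|/2$, then a top left singular vector of $X$ is within $3\|E\|/\|v\|$ of $\pm u$.
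\end{fact}
\begin{proof}
The top singular value is at least $\|v\|/2$. So the component of the singular vector orthogonal to $u$ has norm at most $2\|E\|/\|v\|$.
\end{proof}

\section{Related Work}\label{sec:related}

Depth-2 networks with non-degenerate weights are learned by moment methods in \cite{JSA15,GLM18,BJW19,ATV21}. Of these, \cite{ATV21} treats ReLU units with biases, and we depend on its formula. For bias-free depth-2 networks with positive output weights, polynomial time algorithms without any conditioning assumption were found recently \cite{DDWZ26,Zhe26}. General depth-2 networks face correlational statistical query lower bounds \cite{DKKZ20} and, with small label noise, cryptographic ones \cite{LZZ24}.

For deeper networks, Chen, Klivans and Meka \cite{CKM21} learn bias-free networks in time exponential in the number of units. Goel and Klivans \cite{GK19} learn a layer of sigmoids feeding a single nonlinear output. Goel and Panigrahy \cite{GP19} recover the lowest layer of a deep network when its units have high thresholds and the upper layers form a well-behaved polynomial. The hardness result of \cite{DSV23} assumes local pseudorandom generators. It excludes polynomial time for three nonlinear layers, even when all widths are $d$. We are not aware of a published subexponential algorithm for smoothed networks of the form \eqref{eq:model} at inverse polynomial error.

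Several of our tools adapt known ideas. The bending of deeper boundaries is used to reconstruct networks from \emph{queries} in \cite{RK20,DG23}, and our test is an averaged version that works with random examples. Reliable learning of Gaussian halfspaces \cite{DRZ24} also exploits the fact that a function vanishing on a halfspace reveals its normal in low-order moments. Contracting a tensor of logarithmic order with lucky Gaussian vectors follows \cite{BKS15}, and repeated coarse recovery at finer scales appears in \cite{DDWZ26}. We also use a variant of Jennrich's algorithm \cite{Har70}, the leave-one-out method of \cite{BCMV14}, and the boosting argument from multicalibration \cite{HKRR18}.

\section{Main Results}\label{sec:main}

\begin{theorem}[Full-rank first layer]\label{thm:main}
Let $W,b$ be as in Section~\ref{sec:prelim}, let $n$ be arbitrary, and let $(V,c,a)$ be smoothed. There is an algorithm that uses $\exp(O(\log^{21}N))$ samples and time and outputs a function $h$ with the following property. With probability $1-O(1/N)$ over the perturbation, the samples and the algorithm, if the network is live then
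\[
\E_{x\sim\calN(0,I)}\big[(f(x)-h(x))^2\big]\le\eps^2 .
\]
\end{theorem}

Liveness holds whenever the conditional probabilities in Definition~\ref{def:live} are at least inverse polynomial, so the whole second layer may be off on most inputs. It holds trivially if one second-layer unit has nonnegative weights and a positive bias. Its purpose is to make $f$ have a kink along each first-layer hyperplane.

Perturbing $W$ supplies the rank condition.

\begin{corollary}[Smoothed analysis]\label{cor:smoothed}
The same guarantee holds if $m\le d$ and all of $(W,b,V,c,a)$ are smoothed. Here liveness refers to the network with normalized $w_i$, with $N^7$ in place of $B$.
\end{corollary}

If the output reads both hidden layers, the only structural assumption left is the rank condition, or $m\le d$ when $W$ is smoothed.

\begin{theorem}[Output connected to both layers]\label{thm:skip}
Let $f=\sum_ja_j\sigma(p_j)+\sum_ia'_i\sigma(z_i)$, with $(V,c,a,a')$ smoothed. Then Theorem~\ref{thm:main} and Corollary~\ref{cor:smoothed} hold without the liveness condition.
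\end{theorem}

At depth 2, full rank can replace the perturbation \cite{ATV21}. At depth 3 it gives no advantage over worst-case depth-2 learning. Indeed, take any depth-2 network on $\R^{d'}$ with $n$ units and weight matrix $W'$. Let $W=I_{d'+n}$, with a large bias $M$ on the first $d'$ coordinates and $-M$ on the rest, and let $V$ be $W'$ stacked on $I_n$. Both matrices have least singular value at least $1$. For a suitable $c$, the depth-3 network equals the given network whenever $\|x\|_\infty\le M$, so the lower bounds of \cite{DKKZ20,LZZ24} apply.

\section{Non-robust Algorithm and Analysis}\label{sec:exact}

Throughout Sections~\ref{sec:exact} and~\ref{sec:robust} we assume:
\begin{itemize}
\item[(C1)] Every entry of $V,c,a$ has absolute value in $[N^{-3},N^2]$.
\end{itemize}
Then $f$ and all $p_j$ are $\poly$-Lipschitz and bounded by $\poly\cdot(1+\|x\|)$.

Put $\eta=\delta_3^5$ and $\Delta_wf(x)=\big(f(x+\eta w)-2f(x)+f(x-\eta w)\big)/\eta$. For affine functions $\psi,\psi'$ with unit normals $w,w'$, define
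\[
J_\pm(\psi,\psi')=\E_{x\sim\gamma_\psi}\big[\Delta_wf(x)\,\one[\pm\psi'(x)>0]\big].
\]
These two numbers measure the kink of $f$ along $\{\psi=0\}$ on the two sides of $\{\psi'=0\}$. We say that $\psi$ \emph{passes against} $\psi'$ if $\sin\angle(w,w')\ge1/(2B)$ and the estimates of both numbers have absolute value at least $\delta_3$.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Run \textsc{Follow} (Lemma~\ref{lem:follow}) on $\{f,x_1f,\dots,x_df\}$ with $\alpha=\delta_3^{60}$ and $T=\delta_3^{-8}$. A \emph{candidate} is a function $w^\top x+t$, with $w$ in the output list and $t$ in a grid of spacing $\delta_3^8$ in $[-R,R]$.
\item For each candidate $\psi'$, let $\Gamma(\psi')$ consist of $\psi'$ and the candidates that pass against it.
\item From each union of at most two sets $\Gamma(\psi')$, keep a maximal subset $\widetilde K$ whose normals are pairwise at least $1/(2B)$ apart, up to sign. If these normals are linearly independent, form regions in two ways:
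\begin{enumerate}
\item fix the signs of at most $r+2$ members of $\widetilde K$, in all possible ways;
\item for each of $\delta_1^{-2}$ Gaussian points, fix the signs of all members of $\widetilde K$ to their signs at that point.
\end{enumerate}
\item For each region build a set of features, using Lemma~\ref{lem:dicta} for type (a) and Lemma~\ref{lem:dictb} for type (b).
\item Fit one hypothesis from all regions and features, using Lemma~\ref{lem:combine}.
\end{enumerate}

The first lemma is the reason Step 1 works.

\begin{definition}
A unit vector $w$ is \emph{$(\alpha,T)$-gapless} for a set $\mathcal F$ of functions if, for every power of two $t_0\in[1,T]$, there are $t\in[t_0,2t_0]$ and $F\in\mathcal F$ with $|\E[F(x)e^{\ii t w^\top x}]|\ge\alpha$.
\end{definition}

\begin{lemma}[No spectral gaps]\label{lem:onesided}
Let $\psi$ be affine with unit normal $w$. Let $F\ge0$ vanish on $\{\psi\le0\}$, with $\E F\le1$ and $\E[F\one[\psi\le1/T]]\ge\mu$. Then $w$ is $((\mu/e)^5,T)$-gapless for $\{F\}$.
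\end{lemma}
\begin{proof}
The function $\Psi(\zeta)=\E[Fe^{\ii\zeta\psi}]$ is analytic in the upper half-plane, continuous on its closure, and bounded by $1$. For $t_0\le T$ we have $\Psi(\ii t_0)\ge\mu/e$. Since $\log|\Psi|$ is subharmonic and bounded above,
\[
\log|\Psi(\ii t_0)|\le\int_\R\log|\Psi(t)|\,\frac{t_0\,dt}{\pi(t^2+t_0^2)} .
\]
The set $t_0\le|t|\le2t_0$ has weight $\frac2\pi(\arctan2-\arctan1)>\frac15$. The integrand is nonpositive and even. Hence $\max_{t\in[t_0,2t_0]}|\Psi(t)|\ge(\mu/e)^5$.
\end{proof}

Step 2 relies on the fact that a hyperplane can follow second-layer boundaries inside only one cell.

\begin{lemma}[Second-layer boundaries bend]\label{lem:bend}
Let $\psi$ be affine with unit normal $w$, and let $A_w=\{i:|w^\top u_i|\ge N^{-7}\}$. For all $j$ and $t>0$,
\[
\gamma_\psi\big(|p_j|\le t,\ A(x)\ne A_w\big)\le\poly\cdot t .
\]
In particular, $\gamma_{z_i}(|p_j|\le t)\le\poly\cdot t$ for every $i$.
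\end{lemma}
\begin{proof}
Suppose that $A\ne\emptyset$ and $\nabla p_j^A=\lambda w+e$ with $e\perp w$ and $\|e\|\le N^{-13}$. Then $|\lambda|\le N^3$, and $\lambda\,w^\top u_i$ is within $N^{-12}$ of $v_{ij}\one[i\in A]$. For $i\in A$ this gives $|w^\top u_i|\ge N^{-6}/2$ and $|\lambda|\ge N^{-4}/2$. For $i\notin A$ it then gives $|w^\top u_i|\le2N^{-8}$. So $A=A_w$.

We may assume $t<N^{-3}$. This excludes the empty pattern, where $p_j=c_j$. Fix an orthonormal basis of $w^\perp$. By the previous paragraph, for every other pattern $A\ne A_w$ the function $p_j^A$ has slope at least $N^{-14}$ in absolute value along some basis vector. A line splits into at most $m+1$ intervals of constant pattern, apart from finitely many points. On an interval with such a slope, the set $|p_j|\le t$ has length at most $2N^{14}t$. Integrate over the lines of $\{\psi=0\}$ in each basis direction to get the bound.

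Finally, $A_{w_i}=\{i\}$, and unit $i$ is off on $\{z_i=0\}$.
\end{proof}

Step 3 uses only two sets $\Gamma(\psi')$, which the next lemma justifies. Let $\Omega$ be the convex set of points whose projection on $\mathrm{span}(w_i,w_k)$ has norm at most $R$ for all $i,k$. It contains the ball of radius $R$, and $\gamma(\Omega^c)\le m^2e^{-R^2/2}$.

\begin{lemma}\label{lem:two}
Let $x\in\Omega$ have all $z_i(x)\ne0$. There is a set $I$ of at most two moderate units with the following property. Let $Z$ be the set of points of $\Omega$ where the units of $I$ have the same signs as at $x$. Then every unit that is not in $I$ and crosses no unit of $I$ has constant sign on $Z$.
\end{lemma}
\begin{proof}
Units that are not moderate have constant sign on $\Omega$, so we consider moderate units only. If there are none, take $I=\emptyset$. Measure angles between the lines spanned by the normals. Two hyperplanes at angle $\vartheta$ share a point of norm at most $R+2R/\sin\vartheta$, so they cross if $\vartheta\ge1/4$. If some two units are at angle at least $1/2$, then every other unit crosses one of them, and we let $I$ be this pair.

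Otherwise all normals are within angle $1/2$ of one of them, say $w$. The hyperplane $H_i=\{z_i=0\}$ then contains a point $t_iw$ with $|t_i|\le2R$. Say that a point is \emph{above} $H_i$ if it is on the same side as $tw$ for large $t$. Among the units with $x$ below $H_k$, choose $k$ with the least $t_k$. Among those with $x$ above $H_l$, choose $l$ with the largest $t_l$. Let $I$ consist of whichever of $k,l$ exist.

Let $i\notin I$ cross no unit of $I$, and suppose that $x$ is below $H_i$. Then $t_i\ge t_k$. The convex set $H_i\cap10\Omega$ misses $H_k$, since projecting a common point on $\mathrm{span}(w_i,w_k)$ would show that $i$ and $k$ cross. This set contains $t_iw$, so it lies above $H_k$ and misses $Z$. As $Z$ is convex, $z_i$ has constant sign on it. The case where $x$ is above $H_i$ is symmetric.
\end{proof}

We now describe the network on a region where the units of a set $O$ are on, those of a set $Q$ may change state, and all others are off. The definition allows approximate first-layer parameters.

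\begin{definition}
A \emph{local model} consists of disjoint sets $O,Q\subseteq[m]$ with $|O|\ge r$, and affine functions $\tilde z_i=\tilde w_i^\top x+\tilde b_i$ for $i\in O\cup Q$. We require that $\|\tilde w_i\|=1$, that $|\tilde b_i|\le2B$, and that the matrix of the $\tilde w_i$ has least singular value at least $1/(2B)$. We set
\[
q_j=\sum_{i\in O}v_{ij}\tilde z_i+\sum_{i\in Q}v_{ij}\sigma(\tilde z_i)+c_j,\qquad g=\sum_ja_j\sigma(q_j).
\]
Let $U=\{\tilde w_i:i\in Q\}^\perp$, with orthogonal projection $P_U$. The \emph{slopes} of the model are $\theta_j=P_U\sum_{i\in O}v_{ij}\tilde w_i$, and $\hat\theta_j=\theta_j/\|\theta_j\|$.
\end{definition}

Let $\tilde u_i$ be the dual vectors of the $\tilde w_i$, $i\in O\cup Q$. For $i\in O$ we have $\tilde u_i\in U$, so
\begin{equation}\label{eq:dual}
\tilde u_i^\top\theta_j=v_{ij}.
\end{equation}
In particular $1/\poly\le\|\theta_j\|\le\poly$.

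Each $i\in Q$ gives two further local models: we move $i$ to $O$, or we delete it. They agree with the original model on $\{\tilde z_i>0\}$ and on $\{\tilde z_i<0\}$ respectively. Denote their slopes by $\theta_j^{i,+}$ and $\theta_j^{i,-}$. Let $(\nu_i)_{i\in Q}$ be the basis of $U^\perp$ dual to $(\tilde w_i)_{i\in Q}$, so that $\|\nu_i\|\le2B$.

\begin{lemma}[Depth 3 as depth 2 with varying biases]\label{lem:local}
Consider a local model.
\begin{enumerate}
\item[(i)] Let $0<s<1$ and $x=\bar x+s\xi$, where $\bar x\sim\calN(0,I-s^2P_U)$ and $\xi$ is an independent standard Gaussian in $U$. Put $\beta_j=q_j(\bar x)/(s\|\theta_j\|)$. For $k\ge2$ and any $\omega$ of polynomial growth,
\[
\E[g(x)\omega(\bar x)He_k(\xi)]=\sum_j(-1)^ka_js\|\theta_j\|\;\E\big[\omega(\bar x)He_{k-2}(\beta_j)\varphi(\beta_j)\big]\;\hat\theta_j^{\otimes k}.
\]
\item[(ii)] We have $P_U\theta_j^{i,\pm}=\theta_j$. Moreover, for a constant $t_j$ with $|t_j|\le\poly$,
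\[
q_j(x)=\theta_j^\top x+\sum_{i\in Q}\big(\nu_i^\top\theta_j^{\,i,\,\mathrm{sign}\,\tilde z_i(x)}\big)\,\tilde z_i(x)+t_j .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
A move inside $U$ does not change $\tilde z_i$ for $i\in Q$. Hence $g(x)=\sum_ja_js\|\theta_j\|\,\sigma(\hat\theta_j^\top\xi+\beta_j)$. Apply Lemma~\ref{lem:atv} with $\bar x$ fixed to get (i).

For (ii), let $\bar w=\sum_{i\in O}v_{ij}\tilde w_i$. The vectors $\theta_j^{i,+}$ and $\theta_j^{i,-}$ are the projections of $\bar w+v_{ij}\tilde w_i$ and of $\bar w$ on $U+\R\nu_i$. So both project to $\theta_j$ on $U$, and their inner products with $\nu_i$ are $\nu_i^\top\bar w+v_{ij}$ and $\nu_i^\top\bar w$. Now substitute $x=P_Ux+\sum_{i\in Q}(\tilde z_i(x)-\tilde b_i)\nu_i$ into $\bar w^\top x$.
\end{proof}

\section{Robustness Analysis}\label{sec:robust}

Call a function $p$ \emph{balanced} on $C$ if both $C\cap\{p>\delta_1\}$ and $C\cap\{p<-\delta_1\}$ have measure at least $\delta_1$. If $|p|\le\poly\cdot(1+\|x\|)$ and $p$ is not balanced on $C$, then by Cauchy--Schwarz
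\begin{equation}\label{eq:unbalanced}
\min\big\{\|\sigma(p)\one_C\|_2,\ \|(\sigma(p)-p)\one_C\|_2\big\}\le\poly\cdot\delta_1^{1/4}.
\end{equation}
Besides (C1), the analysis uses the following conditions.
\begin{itemize}
\item[(C2)] For every $S\subseteq[m]$ of size $r$, the matrix with columns $((v_{ij})_{i\in S})^{\otimes\ell}$, $j\in[n]$, has $n$th singular value at least $e^{-L^4}$.
\item[(C3)] For every moderate $i$, the vector $w_i$ is $(\delta_3^{60},\delta_3^{-8})$-gapless for $\{f,x_1f,\dots,x_df\}$.
\item[(C4)] If $i$ and $k$ cross, then $|J_+(z_i,z_k)|\ge2\delta_3$ and $|J_-(z_i,z_k)|\ge2\delta_3$.
\item[(C5)] If $p_j$ is balanced on a cell $C_A$, then the unit normal of $p_j^A$ is $(2\delta_2,\delta_1^{-2})$-gapless for $\{f\one_{C_A}\}$.
\end{itemize}

\begin{theorem}\label{thm:robust}
Under (C1)--(C5), Algorithm 1 uses $\exp(O(L^{21}))$ samples and time, and with probability $1-O(1/N)$ its output satisfies $\|f-h\|_2\le\eps$.
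\end{theorem}

\paragraph{Overview of Analysis.}
A \emph{dictionary} for a region $C$ is a finite set of functions supported on $C$. It is \emph{good} if $f\one_C$ is within $\poly\cdot\delta_1^{1/4}$ in $L^2$ of a linear combination of members bounded by $\poly\cdot(1+\|x\|)$, with coefficients of total absolute value at most $\poly$. We show that \emph{(i)} Steps 1 and 2 find the first-layer units, \emph{(ii)} Step 4 gives a good dictionary for every correctly guessed region, and \emph{(iii)} Step 5 is accurate on every region with a good dictionary, without knowing which regions these are.

Every expectation is estimated on fresh samples. The number of estimates, their variances and their inverse accuracies are all at most $\exp(O(L^{21}))$. By Chebyshev's inequality, $\exp(O(L^{21}))$ samples make all of them as accurate as required, except with probability $1/N$. We assume this from now on.

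\subsection{Recovering the First Layer under Errors}

\begin{lemma}[\textsc{Follow}]\label{lem:follow}
Let $\mathcal F$ consist of at most $d+1$ functions $f\chi$, where each $\chi$ is known and $|\chi(x)|\le1+\|x\|$. Let $\alpha\le\delta_2$, $2\le T\le1/\alpha$ and $\Lambda=\log(1/\alpha)$. In time $\exp(O(\Lambda^3))$ one can compute a list of unit vectors with the following property. For each fixed $w$ that is $(\alpha,T)$-gapless for $\mathcal F$, with probability at least $1-\alpha$ the list contains a vector within $O(\sqrt\Lambda/T)$ of $w$.
\end{lemma}

The proof is in Appendix~\ref{app:follow}. By this lemma and (C3), we may assume that every moderate unit $k$ has a candidate $\psi_k$ within $\delta_3^7$ of $z_k$.

We estimate $J_\pm(\psi,\psi')$ as follows. For each $t\in\{0,\pm\eta\}$, average $y\one[\pm\psi'(\pi_\psi x)>0]$ over the samples with $|\psi(x)-t|\le\eta^2$, and take the second difference of the three averages. The slabs have measure at least $\delta_3^{11}$, and the bias of the estimate is at most $\poly\cdot\eta$. So we may assume that all estimates are within $\delta_3/4$ of the truth.

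\begin{lemma}\label{lem:first}
Let $k$ be moderate. Every member of $\Gamma(\psi_k)$ is within $3\delta_3^3$ of $\pm z_i$ for some $i$. Moreover, $\psi_i\in\Gamma(\psi_k)$ for every $i$ that crosses $k$.
\end{lemma}
\begin{proof}
Let $\psi=w^\top x+t$ pass against $\psi_k$. Under $\gamma_\psi$, the variable $z_i$ is Gaussian with mean $\mu_i=b_i-t\,w^\top w_i$ and standard deviation $\rho_i=\sin\angle(w,w_i)$. If $\max\{|\mu_i|,\rho_i\}\le\delta_3^3$ for some $i$, then $\psi$ is within $3\delta_3^3$ of $\pm z_i$.

Suppose there is no such $i$. Then every $z_i$ has density $O(\delta_3^{-3})$ on $[-\eta,\eta]$, so $\gamma_\psi(|z_i|\le\eta)=O(\delta_3^2)$. We always have $|\Delta_wf|\le\poly$. Also $\Delta_wf(x)=0$ unless some $|z_i(x)|\le\eta$ or some $|p_j(x)|\le\poly\cdot\eta$. By Lemma~\ref{lem:bend},
\[
\E_{\gamma_\psi}\big[|\Delta_wf|\,\one[A(x)\ne A_w]\big]\le\poly\cdot\delta_3^2 .
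\]
The cell of $A_w$ lies on one side of $\{z_k=0\}$. By the angle condition and Fact~\ref{fact:sign}, the signs of $\psi_k$ and $z_k$ differ with $\gamma_\psi$-probability at most $\poly\cdot\delta_3^3$. So one of $J_\pm(\psi,\psi_k)$ has absolute value at most $\poly\cdot\delta_3^2$, and $\psi$ does not pass. This is a contradiction.

Now let $i$ cross $k$. The angle condition holds because $\sin\angle(w_i,w_k)\ge s_m(W)\ge1/B$. Couple $\gamma_{\psi_i}$ and $\gamma_{z_i}$ by projecting the same Gaussian point $x$. The two projections are within $\poly\cdot\delta_3^7(1+\|x\|)$ of each other. The Lipschitz bound and Fact~\ref{fact:sign} give
\[
|J_\pm(\psi_i,\psi_k)-J_\pm(z_i,z_k)|\le\poly\cdot(\delta_3^7/\eta+\delta_3^3)\le\delta_3/2 .
\]
By (C4), $\psi_i$ passes.
\end{proof}

\subsection{Recovering the Second Layer under Errors}

The coefficients in Lemma~\ref{lem:local}(i) can have any size, with no gap between the large and the negligible ones. The next lemma, proved in Appendix~\ref{app:decomp}, allows this.

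\begin{lemma}\label{lem:decomp}
Let $\kappa\ge dn\ell$ be sufficiently large and $\zeta\le\kappa^{-12}$. Let $\theta_1,\dots,\theta_n\in\R^d$ be unit vectors such that the matrix with columns $\theta_j^{\otimes\ell}$ has $n$th singular value at least $1/\kappa$. Let $\lambda_1,\dots,\lambda_n$ be arbitrary vectors of a common length. Suppose we are given a matrix within $\zeta^4$ of
\[
M=\sum_j\theta_j^{\otimes(\ell+1)}\big(\theta_j^{\otimes\ell}\otimes\lambda_j\big)^\top .
\]
In time polynomial in its size and in $1/\zeta$, one can compute a list of unit vectors, each within $\sqrt\zeta$ of some $\pm\theta_j$. With probability at least $1-\zeta$, every $j$ with $\|\lambda_j\|\ge1/\kappa$ is represented in the list.
\end{lemma}

Call $C$ a \emph{valid region} for a local model if $C$ is an intersection of at most $d$ halfspaces and $\|(f-g)\one_C\|_2\le\delta_2^9$. In the next two lemmas the algorithm is given $C$, and it is given the functions $\tilde z_i$, $i\in Q$, up to sign. It knows nothing about $O$. The \emph{basic features} are $1$, the coordinates of $x$, and $|\tilde z_i|$ for $i\in Q$. Each $q_j$ is a combination of these with coefficients at most $\poly$.

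\begin{lemma}\label{lem:slopes}
Given a valid region $C$, in time $\exp(O(L^5))$ one can compute a list of unit vectors, each within $\delta_2$ of some $\pm\hat\theta_j$. With probability at least $1-\delta_2$, every $j$ such that $q_j$ is balanced on $C$ is represented.
\end{lemma}
\begin{proof}
Let $s=\delta_1^3$ and $k=2\ell+1$. For each sample $x$, draw a standard Gaussian $\xi'$ in $U$, and put $\xi=sP_Ux+\sqrt{1-s^2}\,\xi'$ and $\bar x=x-s\xi$. The pair $(\bar x,\xi)$ has the law required by Lemma~\ref{lem:local}. Let $C^-$ be $C$ with each bounding hyperplane moved inward by $\sqrt s$. Then
\begin{equation}\label{eq:erode}
\Pr[\bar x\in C^-,\ x\notin C]\le de^{-1/(2s)},\qquad \Pr[x\in C,\ \bar x\notin C^-]\le3d\sqrt s\le\delta_1/4 .
\end{equation}

For every monomial $\omega$ of degree at most $k-2$ in the basic features, estimate the tensor $\E[y\,\one_{C^-}(\bar x)\omega(\bar x)He_k(\xi)]$. There are $\exp(O(L^2))$ entries in total, and each entry of $\omega(\bar x)He_k(\xi)$ has second moment $\exp(O(L^2))$. By validity and \eqref{eq:erode}, replacing $y$ by $g(x)$ changes these tensors by at most $\exp(O(L^2))\delta_2^9$ in total. By Lemma~\ref{lem:local}(i), we thus obtain the matrix $M$ of Lemma~\ref{lem:decomp} to within $\delta_2^8$, for the vectors $\hat\theta_j$ and
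\[
\lambda_j(\omega)=-a_js\|\theta_j\|\;\E\big[\one_{C^-}(\bar x)\omega(\bar x)He_{k-2}(\beta_j)\varphi(\beta_j)\big].
\]

To check the conditioning, take $S\subseteq O$ of size $r$. By \eqref{eq:dual}, a linear map of norm at most $2B$ sends every $\theta_j$ to $(v_{ij})_{i\in S}$. So by (C2), the $\hat\theta_j^{\otimes\ell}$ have $n$th singular value at least $e^{-L^4}/\poly^{\ell}=\exp(-O(L^4))$.

Now let $q_j$ be balanced on $C$. We have $q_j(x)-q_j(\bar x)=s\theta_j^\top\xi$. Together with \eqref{eq:erode}, this shows that both events $\{\bar x\in C^-,\ \pm q_j(\bar x)>\delta_1/2\}$ have probability at least $\delta_1/2$. On these events $\pm\beta_j>2k+1$. By Fact~\ref{fact:band},
\[
\Pr[\bar x\in C^-,\ 2k<\beta_j<2k+1]\ge\delta_1^9 .
\]
The polynomial $He_{k-2}$ is monic with all roots in $[-2\sqrt k,2\sqrt k]$, so it is at least $1$ on $[2k,2k+1]$. Hence
\[
\E\big[\one_{C^-}(\bar x)He_{k-2}(\beta_j)^2\varphi(\beta_j)\big]\ge\delta_1^9\,\varphi(2k+1)\ge\delta_1^{10}.
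\]
The function $He_{k-2}(\beta_j)$ is a combination of our monomials, with coefficients of total size $(N/s)^{O(k)}=\exp(O(L^4))$. Therefore $\|\lambda_j\|\ge\exp(-O(L^4))$. Apply Lemma~\ref{lem:decomp} with $\kappa=\exp(O(L^4))$ and $\zeta=\delta_2^2$.
\end{proof}

Some weights $v_{ij}$ cannot be found this way, because the boundary of unit $j$ may avoid one side of hyperplane $i$. In that case unit $j$ has essentially constant state on that side, which is enough for learning.

\begin{lemma}\label{lem:dicta}
Given a valid region $C$, in time $\exp(O(L^5))$ one can compute a dictionary for $C$ that is good with probability at least $1-\poly\cdot\delta_2$.
\end{lemma}
\begin{proof}
Each \emph{half} $C\cap\{\pm\tilde z_i>0\}$, $i\in Q$, is a valid region for the local model with slopes $\theta_j^{i,\pm}$. Run Lemma~\ref{lem:slopes} on $C$ and on all halves.

Fix a vector $\theta$ returned for $C$. It is within $\delta_2$ of $\varsigma\hat\theta_j$ for some $j$ and some sign $\varsigma$. Call a half \emph{resolved} if it returned a vector $\theta'$ such that the lines of $P_U\theta'$ and $\theta$ make an angle of at most $\sqrt{\delta_2}$. If $\theta'$ represents $j'$, then by Lemma~\ref{lem:local}(ii) the line of $P_U\theta'$ is within angle $\poly\cdot\delta_2$ of the line of $\theta_{j'}$. By the conditioning bound above, the lines of distinct slopes make angles of at least $\exp(-O(L^4))$. So the test succeeds exactly when $j'=j$. It follows that $q_j$ is not balanced on any unresolved half. For a resolved half,
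\[
\Big|\frac{\nu_i^\top\theta'}{\theta^\top\theta'}-\frac{\varsigma\,\nu_i^\top\theta_j^{i,\pm}}{\|\theta_j\|}\Big|\le\poly\cdot\delta_2 .
\]

List the unresolved halves as $E_1,E_2,\dots$. Put $D_l=E_l\setminus\bigcup_{l'<l}E_{l'}$ and $D_0=C\setminus\bigcup_lE_l$. A point of $D_0$ lies only in resolved halves. Substituting $\theta$ and the estimates above into Lemma~\ref{lem:local}(ii) gives an explicit function $\tilde q$ on $D_0$. It is within $\poly\cdot\delta_2(1+\|x\|)$ of $\varsigma(q_j-t_j)/\|\theta_j\|$. The construction is unaffected if $\tilde z_i$ is replaced by $-\tilde z_i$, since $\nu_i$ then changes sign too.

For each returned $\theta$, put into the dictionary the functions $\one_{D_0}\sigma(\pm\tilde q+t)$, for $t$ in a grid of spacing $\delta_1$ in $[-\poly,\poly]$, and the products of the basic features with each $\one_{D_l}$. Also include the products of the basic features with $\one_C$.

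If $j$ is represented for $C$, the first family approximates $\sigma(q_j)$ on $D_0$, and by \eqref{eq:unbalanced} the second approximates it on the other $D_l$. If $j$ is not represented, then $q_j$ is not balanced on $C$, and \eqref{eq:unbalanced} applies to $C$ itself. In each case the error is at most $\poly\cdot\delta_1^{1/4}$. Sum over $j$ and use validity.
\end{proof}

Inputs on which few units are on do not give a local model. They lie in few cells, and we treat those cells one at a time.

\begin{lemma}\label{lem:dictb}
Given a polytope $C$ with $\gamma(C\triangle C_A)\le\delta_2^9$ for some pattern $A$, in time $\exp(O(L^{15}))$ one can compute a dictionary for $C$ that is good with probability at least $1-n\delta_2$.
\end{lemma}
\begin{proof}
We have $\|f\one_C-f\one_{C_A}\|_2\le\delta_2$. By (C5), the normal of each $p_j^A$ that is balanced on $C_A$ is $(\delta_2,\delta_1^{-2})$-gapless for $\{f\one_C\}$. So \textsc{Follow} finds it to within $\delta_1$. Take the functions $\one_C\sigma(w^\top x+t)$, with $w$ in the list and $t$ in a grid of spacing $\delta_1$ in $[-\poly,\poly]$. They approximate the balanced units, since these have $A\ne\emptyset$ and hence $\|\nabla p_j^A\|\ge N^{-4}$. Add $\one_C$ and $x_1\one_C,\dots,x_d\one_C$, which approximate the other units by \eqref{eq:unbalanced}.
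\end{proof}

\subsection{Learning Guarantees via Greedy Regression}

\begin{lemma}\label{lem:combine}
Given a family of regions with dictionaries, one can compute a function $h$ with $|h(x)|\le\poly\cdot(1+\|x\|)$ such that $\E[(f-h)^2\one_C]\le\poly\cdot\delta_1^{1/4}$ for every region $C$ whose dictionary is good. The running time is polynomial in the size of the input and in $1/\delta_1$.
\end{lemma}
\begin{proof}
Choose $G(x)=\poly\cdot(1+\|x\|)$ large enough to bound $f$ and the members used in the definition of a good dictionary, and let $M=\E G^2$. Clip all dictionary members to $[-G,G]$.

Start with $h=0$. In each round, estimate $\E[(y-h)\phi]$ to within $\delta_1/2$, for all dictionary members $\phi$ and for all $\phi=h\one_C$. If some estimate has absolute value at least $\delta_1$, add $\pm\delta_1\phi/(2M)$ to $h$, with the sign of the estimate, and clip $h$ to $[-G,G]$. This lowers $\|f-h\|_2^2$ by at least $\delta_1^2/(4M)$. So after at most $4M^2/\delta_1^2$ rounds, all these correlations are at most $2\delta_1$ in absolute value. We evaluate $h$ by replaying the updates.

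If $g_C$ is the approximation to $f\one_C$ given by a good dictionary, then
\[
\E[(f-h)^2\one_C]=\E[(f-h)(f\one_C-g_C)]+\E[(f-h)g_C]-\E[(f-h)h\one_C].
\]
The first term is at most $\poly\cdot\delta_1^{1/4}$, and the other two are at most $\poly\cdot\delta_1$.
\end{proof}

\subsection{Wrapping up the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
There are $\exp(O(L^{21}))$ candidates, and hence $\exp(O(L^{21}))$ regions. Every subroutine is run within its stated budget, whether or not its hypothesis holds. This gives the time bound.

Let $I$ be a set of at most two moderate units, and let $\widetilde K$ be the set that Step 3 forms from $\bigcup_{k\in I}\Gamma(\psi_k)$. By Lemma~\ref{lem:first} and $s_m(W)\ge1/B$, it contains exactly one estimate $\pm\tilde z_i$ for each $i$ in some set $K\subseteq[m]$, and nothing else. Here $\tilde z_i$ is within $3\delta_3^3$ of $z_i$, and $K$ contains $I$ and every unit that crosses a unit of $I$.

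Let $\mathcal B$ be the set of points that lie outside $\Omega$, or at which some $z_i$ vanishes, or at which one of these estimates $\tilde z_i$, for any $I$, has a different sign from $z_i$. By Fact~\ref{fact:sign}, $\gamma(\mathcal B)\le\exp(-\Omega(L^6))$.

Take $x\notin\mathcal B$, with $I$ from Lemma~\ref{lem:two} and the corresponding $K$. For $I\subseteq F\subseteq K$, let $C(x,F)$ be the polytope where the $\tilde z_i$, $i\in F$, have the same signs as at $x$. By Lemma~\ref{lem:two}, on $C(x,F)\setminus\mathcal B$ every unit outside $K\setminus F$ has the same state as at $x$. There are two cases.

\emph{At least $r$ units of $K$ are on at $x$.} Let $F$ consist of $I$ and $r$ of these units. Then $C(x,F)$ is a region of type (a). Consider the local model with $Q=K\setminus F$ and $O=A(x)\setminus Q$, using the estimates on $Q$ and the true $z_i$ on $O$. On $C(x,F)\setminus\mathcal B$ we have $|f-g|\le\poly\cdot\delta_3^3(1+\|\cdot\|)$, and $\|(f-g)\one_{\mathcal B}\|_2\le\poly\cdot\gamma(\mathcal B)^{1/4}$. So the region is valid, and Lemma~\ref{lem:dicta} applies, with $Q$ given by the members of $\widetilde K$ whose signs were not fixed.

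\emph{Fewer than $r$ units of $K$ are on at $x$.} Take $F=K$. Then $C(x,K)$ and the cell of $x$ agree outside $\mathcal B$. If the cell has measure at least $\delta_1$, then $C(x,K)$ is a region of type (b), except with probability $e^{-1/(2\delta_1)}$, and Lemma~\ref{lem:dictb} applies.

In both cases the region is determined by $I$, the signs on $I$, and at most $r$ further units. So only $\exp(O(L^2))$ regions arise as $x$ varies, and with probability $1-O(1/N)$ all those treated above receive good dictionaries. They cover everything except $\mathcal B$ and $\exp(O(L^2))$ cells of measure less than $\delta_1$. By Lemma~\ref{lem:combine}, and by Cauchy--Schwarz on the uncovered set,
\[
\|f-h\|_2^2\le\exp(O(L^2))\,\delta_1^{1/4}\le\eps^2 .\qedhere
\]
\end{proof}

\section{Smoothed Analysis}\label{sec:smoothed}

It remains to verify the conditions. Each smoothed entry has density at most $B/2$. By conditioning on all but one of the $a_j$, we get the following bound for complex numbers $Z_0,\dots,Z_n$ that do not depend on $a$:
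\begin{equation}\label{eq:anti}
\Pr\Big[\Big|Z_0+\sum_{j\ge1}a_jZ_j\Big|<t\max_{j\ge1}|Z_j|\Big]\le Bt .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:robust}, it suffices to show that the network is live and violates one of (C1)--(C5) with probability $O(1/N)$. Condition (C1) follows from the density bound and Gaussian tails.

\emph{Condition (C2).} Split $S$ into $\ell$ pairs, and keep only the rows of the matrix that use one index from each pair, in order. Column $j$ becomes a tensor product of $\ell$ independent Gaussian vectors in $\R^2$. Since $2^\ell\ge n$, some unit tensor $X$ is orthogonal to all other columns and independent of column $j$.

Contract $X$ with the $\ell$ factors, one at a time. At each step the current tensor, viewed as a matrix with two rows, has a singular value of at least $1/\sqrt2$ times its norm. So the contraction keeps at least a fraction $t/\sqrt2$ of the norm, except with probability $Bt$. Take $t=N^{-r-3}$ and a union bound over $S$, $j$ and the steps. Every column is then at distance at least $(t/\sqrt2)^\ell$ from the span of the others. Hence the least singular value is at least $(t/\sqrt2)^\ell/\sqrt n=\exp(-O(L^3))$.

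Now fix $V,c$ that satisfy the bounds in (C1) and make the network live. These properties do not involve $a$.

\emph{Condition (C3).} Let $i$ be moderate. Almost everywhere,
\[
\partial_{u_i}f=\sum_ja_jv_{ij}F_j,\qquad F_j=\one[z_i>0,\ p_j>0].
\]
By liveness and Lemma~\ref{lem:bend}, some $j$ has $\gamma_{z_i}(p_j>\delta_3)\ge e^{-R^2}/(2n)$. If $p_j(\pi_{z_i}x)>\delta_3$ and $0<z_i(x)\le\delta_3^8$, then $F_j(x)=1$. These two events are independent, so $\E[F_j\one[z_i\le\delta_3^8]]\ge\delta_3^9$.

By Lemma~\ref{lem:onesided}, each of the $O(L^7)$ required intervals contains a $t$, not depending on $a$, with $|v_{ij}\E[F_je^{\ii tw_i^\top x}]|\ge\delta_3^{46}$. By \eqref{eq:anti}, except with probability $B\delta_3$,
\[
\delta_3^{47}\le\big|\E[\partial_{u_i}f\,e^{\ii tw_i^\top x}]\big|=\big|\E[f\,(u_i^\top x-\ii t)\,e^{\ii tw_i^\top x}]\big| .
\]
The equality is Gaussian integration by parts. Since $t\le2\delta_3^{-8}$ and $\|u_i\|\le B$, one of $f,x_1f,\dots,x_df$ has a coefficient of size at least $\delta_3^{56}$ at this frequency. A union bound gives (C3).

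\emph{Condition (C4).} Let $i$ cross $k$. Write $J_\pm(z_i,z_k)=\sum_ja_jZ_j$, where $Z_j$ is the same statistic for $\sigma(p_j)$. By Lemma~\ref{lem:bend} and $s_m(W)\ge1/B$, outside a set of $\gamma_{z_i}$-measure $\poly\cdot\eta$, neither $p_j$ nor any other first-layer unit changes sign between $x-\eta w_i$ and $x+\eta w_i$. At such points $\Delta_{w_i}\sigma(p_j)=v_{ij}\one[p_j>0]$. Therefore
\[
\big|Z_j-v_{ij}\,\gamma_{z_i}(\pm z_k>0,\ p_j>0)\big|\le\poly\cdot\eta .
\]
Since the units cross, $\gamma_{z_i}(\pm z_k>0)\ge\exp(-O(R^2))$. Liveness then gives $\max_j|Z_j|\ge\exp(-O(L^6))$. Apply \eqref{eq:anti} with $t=\sqrt{\delta_3}$, and take a union bound over pairs and signs.

\emph{Condition (C5).} At most $1/\delta_1$ cells have a balanced unit. Let $p_j$ be balanced on $C_A$. By Fact~\ref{fact:band}, the set $C_A\cap\{\delta_1^3<p_j<2\delta_1^3\}$ has measure at least $\delta_1^8/\poly$. On this set, $p_j^A/\|\nabla p_j^A\|\le\delta_1^2$. So Lemma~\ref{lem:onesided} applies to $\sigma(p_j)\one_{C_A}/\poly$, with $T=\delta_1^{-2}$ and $\mu=\delta_1^{12}$. In each required interval it gives a frequency at which $\sigma(p_j)\one_{C_A}$ has a coefficient of size at least $\delta_1^{61}$. By \eqref{eq:anti} with $t=\delta_1^2$, the function $f\one_{C_A}$ has a coefficient of size at least $\delta_1^{63}\ge2\delta_2$ there. The total failure probability is $O(\delta_1^{-1}nL^3B\delta_1^2)\le1/N$.
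\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smoothed}]
Since $m\le d$, for each $i$ some unit vector is orthogonal to all other columns of $W$ and independent of $w_i$. So with probability $1-O(1/N)$, every $w_i$ is at distance at least $N^{-3}$ from the span of the others, and $\|w_i\|,|b_i|\le N^3$. Condition on such $W,b$. Divide $w_i$ and $b_i$ by $\|w_i\|$, and multiply row $i$ of $V$ by $\|w_i\|$. This does not change $f$, and the hypotheses of Theorem~\ref{thm:main} now hold with $N^7$ in place of $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:skip}]
Extend (C1) to $a'$. The function $f$ keeps its Lipschitz and growth bounds, and it is still affine on every segment where no unit changes state. In a local model, add $\sum_{i\in O}a_i'\tilde z_i+\sum_{i\in Q}a_i'\sigma(\tilde z_i)$ to $g$. This term is affine in $\xi$, so it does not contribute to the tensors of Lemma~\ref{lem:slopes}. It is also a combination of basic features, and on a single cell the new term is affine. So Theorem~\ref{thm:robust} holds as before.

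In the proof of (C5), the new term goes into $Z_0$. Liveness was used only for (C3) and (C4). For these, apply \eqref{eq:anti} to $a_i'$. Its coefficient is the one computed above, with $v_{ij}$ replaced by $1$ and the event $p_j>0$ replaced by the sure event, so the same lower bounds hold. The rescaling in Corollary~\ref{cor:smoothed} applies to $a'$ as it does to $V$.
\end{proof}

\section{Conclusion}

We showed that smoothed ReLU networks with two hidden layers and a full-rank first layer can be learned from noisy Gaussian examples in quasi-polynomial time, provided they are live or their output reads both layers. This falls short of the depth-2 guarantees of \cite{ATV21} in several ways. The running time is not polynomial, the first layer has at most $d$ units, and the hypothesis is not a network of the original size. Removing these restrictions, and removing liveness for strictly layered networks, remain open.

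\appendix

\section{Following a Direction through the Frequencies}\label{app:follow}

We prove Lemma~\ref{lem:follow}. After dividing the labels by $\poly$ and replacing $\alpha$ by $\alpha^2$, we may assume that $\|F\|_2\le1$ for all $F\in\mathcal F$. Put $\rho=300\sqrt\Lambda$.

\begin{claim}\label{claim:step}
Let $F$ be a member of $\mathcal F$ multiplied by a known complex function of modulus one. Suppose that $\|\xi\|\le5\rho$ and $|\E[Fe^{\ii\xi^\top x}]|\ge\alpha$. In time $\exp(O(\Lambda^2))$ one can output a vector that is within $\rho$ of $\xi$ with probability $\exp(-O(\Lambda^2))$.
\end{claim}
\begin{proof}
With probability $1/2$ we output $0$, which handles the case $\|\xi\|\le\rho$. Otherwise let $\mu=\|\xi\|^2$ and $u=\xi/\|\xi\|$. The tensors $T_k=\E[F\,He_k(x)]/\sqrt{k!}$ satisfy $\sum_k\|T_k\|^2\le1$. The Hermite generating function gives
\[
\E[Fe^{\ii\xi^\top x}]=\sum_k\ii^k\Big(\frac{e^{-\mu}\mu^k}{k!}\Big)^{1/2}\langle T_k,u^{\otimes k}\rangle .
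\]
The Poisson mass outside $[\mu/2,2\mu]$ is at most $2e^{-\mu/8}\le\alpha^2/4$. By Cauchy--Schwarz, for some $k$ in this range, the real or the imaginary part of $\langle T_k,u^{\otimes k}\rangle$ has size at least $\alpha/(4\sqrt\mu)\ge4\alpha^2$. Guess $k=O(\Lambda)$ and the part. Estimate that part of $T_k$ to within $\alpha^2$, using $\exp(O(\Lambda^2))$ samples, and halve the estimate. This gives a real symmetric tensor $A$ with $\|A\|\le1$ and $|\langle A,u^{\otimes k}\rangle|\ge\alpha^2$.

Let $A_j$ be $A$ contracted with $j$ copies of $u$, and let $\lambda=1+10^{-4}$. Let $J$ maximize $\lambda^J\|A_J\|$ over $0\le J\le k$. Since $k\ge\rho^2/2$, we have $\lambda^k\alpha^2>1$, so $J\ge1$. Guess $J$, and put $j=J-1$. Then $\|A_{j-l}\|\le\lambda^{l+1}\|A_J\|$ for $0\le l\le j$.

Contract $A$ with independent standard Gaussian vectors $g_1,\dots,g_j$. With probability $\exp(-O(k^2))$, all of them satisfy $g_l^\top u\ge200\sqrt k$. Condition on such values. After division by $\prod_lg_l^\top u$, the contraction equals $A_j+E$. Here $E$ is a sum over the nonempty sets of slots in which we use the component of $g_l$ orthogonal to $u$. These terms have mean zero and are uncorrelated, so
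\[
\E\|E\|^2\le\sum_{l\ge1}\binom jl\frac{\|A_{j-l}\|^2}{(4\cdot10^4k)^l}\le\lambda^2\big(e^{\lambda^2/(4\cdot10^4)}-1\big)\|A_J\|^2\le\tfrac12\,10^{-4}\|A_J\|^2 .
\]
Thus $\|E\|\le0.01\|A_J\|$ with probability at least $1/2$. Also
\[
\|A_j-u\otimes A_J\|^2=\|A_j\|^2-\|A_J\|^2\le(0.02\|A_J\|)^2 .
\]
View the contraction as a matrix with $d$ rows. By Fact~\ref{fact:rankone}, its top left singular vector $\tilde u$ is within $0.09$ of $\pm u$. Output $t\tilde u$, with $t$ uniform in $[-5\rho,5\rho]$. With constant probability, this is within $0.5\rho+0.45\rho$ of $\xi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:follow}]
Let $t_l\in[2^l,2^{l+1}]$ and $F_l\in\mathcal F$, for $0\le l\le\log_2T$, witness that $w$ is gapless. We maintain a vector $\xi_l$ within $\rho$ of $t_lw$, starting from $\xi_0=0$.

Given $\xi_l$, guess $F_{l+1}$ and draw $\tau$ uniformly from $[1,4]$. With probability $\Omega(1/T)$ we have $|\tau t_l-t_{l+1}|\le1$, and then $\xi=t_{l+1}w-\tau\xi_l$ has norm at most $5\rho$. Apply Claim~\ref{claim:step} to $F_{l+1}e^{\ii\tau\xi_l^\top x}$, and add its output to $\tau\xi_l$ to get $\xi_{l+1}$.

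All $O(\Lambda)$ steps succeed with probability $\exp(-O(\Lambda^3))$. In that case the last vector, normalized, is within $4\rho/T$ of $w$. The procedure does not depend on $w$. Repeat it $\exp(O(\Lambda^3))$ times and list the results.
\end{proof}

\section{Tensor Decomposition without a Gap}\label{app:decomp}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Let $\widetilde M$ be the given matrix, and let $\mathcal V$ be the span of its left singular vectors with singular value above $\zeta^2$. Let $\theta_j^*$ be the dual vectors of the $\theta_j^{\otimes\ell}$, so that $\|\theta_j^*\|\le\kappa$. We use two properties.
\begin{enumerate}
\item[(a)] Each unit vector $v\in\mathcal V$ is within $\zeta^2$ of the span of the $\theta_j^{\otimes(\ell+1)}$. Indeed, $v=\widetilde MX$ for some $X$ with $\|X\|\le\zeta^{-2}$.
\item[(b)] If $\|\lambda_j\|\ge1/\kappa$, then $\theta_j^{\otimes(\ell+1)}$ is within $2\kappa^2\zeta^2$ of $\mathcal V$. Indeed, it equals $MX$ for $X=\theta_j^*\otimes\lambda_j/\|\lambda_j\|^2$, and $\|X\|\le\kappa^2$.
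\end{enumerate}

If $\mathcal V=\{0\}$, return the empty list. Otherwise perform $\zeta^{-3}$ independent trials. A trial draws a standard Gaussian $g\in\R^d$ and finds the unit vector $v\in\mathcal V$ whose contraction $v(g)$ in the last slot has least norm. It takes a top left singular vector $\theta$ of $v$, viewed as a matrix with $d$ rows. It adds $\theta$ to the list if $\theta^{\otimes(\ell+1)}$ is within $\zeta$ of $\mathcal V$.

Suppose $\theta$ is added. By (a), $\theta^{\otimes(\ell+1)}$ is within $2\zeta$ of some $\sum_j\alpha_j\theta_j^{\otimes(\ell+1)}$, and so $|\alpha_j|\ge1/(2n)$ for some $j$. Contracting with $\theta_j^*$ shows that $\alpha_j\theta_j$ is within $2\kappa\zeta$ of a multiple of $\theta$. Hence $\theta$ is within $6n\kappa\zeta\le\sqrt\zeta$ of $\pm\theta_j$.

Now suppose $\|\lambda_j\|\ge1/\kappa$. The singular value bound implies $\sin\angle(\theta_j,\theta_k)\ge1/(\ell\kappa)\ge\kappa^{-2}$ for $k\ne j$. So with probability $\Omega(\zeta^2)$,
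\[
|g^\top\theta_j|\le\zeta^2,\qquad \|g\|\le\kappa,\qquad |g^\top\theta_k|\ge\kappa^{-4}\quad\text{for all }k\ne j .
\]
In this event, (b) gives $\|v(g)\|=O(\kappa^3\zeta^2)$ for the minimizer $v$. By (a), $v$ is within $\zeta^2$ of some $\sum_k\alpha_k\theta_k^{\otimes(\ell+1)}$. Contracting with $g$ and then with $\theta_k^*$ gives $|\alpha_k|=O(\kappa^8\zeta^2)$ for $k\ne j$. By Fact~\ref{fact:rankone}, $\theta$ is within $O(\kappa^9\zeta^2)$ of $\pm\theta_j$, and by (b) it is added to the list. The probability that some such $j$ is missed in all trials is at most $n\exp(-\Omega(1/\zeta))\le\zeta$.
\end{proof}

\end{document}
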